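# Evidence-driven state merging identifies DFAs from random samples

Claude

*Autonomous unpublished manuscript*

**Keywords:** Grammatical inference, DFA, EDSM, Identification with probability one, Sample complexity

**Abstract**

The EDSM algorithm does not identify DFAs in the limit. We prove that it nevertheless identifies every DFA with probability one when the examples come from a hidden Markov model with positive emission probabilities, or from any stationary process observed through noise. We also prove that it learns well-separated automata, random automata among them, from sparse uniform samples. With the score that counts states, it needs about $\sqrt N$ of the $N$ possible strings, and this exponent is exact.

## 1. Introduction

State merging algorithms infer a deterministic finite automaton (DFA) by building the prefix tree of a labelled sample and identifying its states. The early algorithms follow a fixed order [1–3]. Evidence-driven state merging (EDSM) scores every merge compatible with the sample and performs the best one. This idea, due to Price, won the Abbadingo competition [4], and it was still the best of the state merging methods compared in a recent benchmark [5].

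Theory points the other way. Vilar [6] gave conditions under which state merging identifies DFAs in the limit [7], and found that EDSM has no characteristic sample: however good a sample is, further correct examples can spoil it. Those examples are chosen by an adversary, so it remained open whether EDSM works when the examples are drawn at random. We prove that it does.

### 1.1. An example of a wrong merge

Let the target be the strings over $\{a,b\}$ whose number of $a$'s is a multiple of three. Take any sample and two long strings $u$ and $v$, with one and two $a$'s respectively. Add $uz$ and $vz$ for many long strings $z$ of the language. All the new strings are rejected, so the subtrees below $u$ and $v$ are identical. If they are large and irregular enough, EDSM merges $u$ with $v$ before doing anything else (Proposition 9).

### 1.2. Why should random samples help?

In a random sample, a node with a large subtree usually has labels close to it, and these expose a wrong merge. That argument only covers the first step. Later states are unions of many nodes, selected by looking at the sample, and a single wrong merge at any step prevents identification.

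We control the whole run with two facts. First, as long as the automaton is large, some correct merge removes a sizeable fraction of it. The run is therefore short, its automata have short descriptions, and the sample behaves typically for all of them at once. Second, EDSM never merges a node lying inside a small tree, because it scores more by merging the whole tree with a state near the root.

The union bound over short descriptions is the Occam argument [8], and the geometric decay is that of greedy set cover [9]. To find large merges we replace prefixes by access strings, as Rivest and Schapire do with counterexamples [10], and count as in the method of canonical paths [11].

### 1.3. The relationship with earlier guarantees

Identification in the limit is known when the order of the merges is fixed or the candidates stay near the root, as in RPNI and Blue Fringe [3,6,12,13]. These proofs build characteristic samples, so they cannot apply to EDSM. We know of no earlier convergence theorem or sample bound for the unrestricted algorithm.

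Guarantees for probabilistic automata, such as [14], concern learning the distribution of the examples. Here that distribution is unrelated to the target. Cheng [15] recently showed that random binary DFAs can be learned in polynomial time from uniform strings by a method of moments. His sample bound far exceeds the $O(n^2)$ strings that exist in an Abbadingo problem with $n$ states. In that regime, the evidence for state merging has been experimental [2,4].

### 1.4. Objective of the paper

There are two scores in the literature: one counts merged labels [4] and the other counts merged states [6]. We prove the following, for any way of breaking ties.

- With either score, EDSM identifies every DFA with probability one from every *smooth* source (Theorem 6). It needs $2^{O(d)}$ examples, where $d$ bounds the lengths of access and distinguishing strings. For noisy stationary sources, no algorithm can do with $2^{o(d)}$.
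- Some condition on the source is necessary. EDSM fails on a distribution of full support (Proposition 9).
- From a uniform sample of the $N$ strings of bounded length, EDSM approximately learns every well-separated automaton with $n$ states. Up to logarithmic factors, $N^{3/4}n^{1/4}$ examples suffice with either score, and $n\sqrt N$ with the state score (Theorem 13). The exponent of $N$ in the second bound is exact.

## 2. Basic concepts

The alphabet $\Sigma$ has $k\ge2$ letters, $\lambda$ is the empty string, and $x_{\le i}$ is the prefix of $x$ of length $i$. The target is a regular language $L:\Sigma^*\to\{0,1\}$ whose minimal automaton $\mathtt{Min}(L)$ has $n$ states. We write $u\equiv v$ if $u$ and $v$ reach the same state. A *sample* is a finite set $X$ of strings labelled by $L$, and $\hat X$ is its set of prefixes.

### 2.1. Merges as congruences

A *history* is a finite list of pairs of strings. It generates a right congruence on $\Sigma^*$, the equivalence closure of the replacements $uw\leftrightarrow vw$ with $(u,v)$ in the list. We use $\rho$ for both the history and the congruence. The class of $u$ is $[u]$, the history extended by one pair is $\rho+(u,v)$, and $|Y/\rho|$ is the number of classes that meet a set $Y$.

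If the pairs lie in $\hat X$, performing their direct merges [6] on the prefix tree gives an automaton whose states correspond to the classes that meet $\hat X$. Indeed, folding only identifies $\rho$-equivalent strings. Conversely, attach a full infinite tree at each missing transition of the folded automaton. In the result the two strings of each pair reach the same state, and hence so do any two $\rho$-equivalent strings. In particular, the automaton treats $\rho$-equivalent strings alike.

A history is *compatible* if no class contains two strings of $X$ with different labels. A pair is *sound* if $u\equiv v$, and a history is sound if all its pairs are. Each class of a sound history belongs to a single state of the target, so sound histories are compatible.

### 2.2. The algorithm

Let $Y=X$ for the *label score* and $Y=\hat X$ for the *state score*. The score of a pair is

$$\operatorname{sc}_\rho(u,v)=|Y/\rho|-|Y/(\rho+(u,v))|.$$

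Algorithm 1: EDSM.

```
Input: A sample X
Output: An automaton compatible with X
ρ ← the empty history;
while ρ + (u, v) is compatible for some prefixes u, v of X with [u] ≠ [v] do
    choose such a pair with maximum score;
    ρ ← ρ + (u, v);
end
return the automaton of ρ;
```

A *run* is an execution with any choice among tied pairs.

### 2.3. Probabilistic tools

If $Z$ is a sum of independent indicators, the Chernoff bounds state that

$$\Pr(Z\le z/2)\le e^{-z/8}\ \text{ if }\mathbb EZ\ge z,\qquad \Pr(Z\ge2z)\le e^{-z/3}\ \text{ if }\mathbb EZ\le z. \tag{1}$$

They also hold when $Z$ counts how many of some disjoint sets are hit by independent draws, since those indicators are negatively associated [16].

## 3. The shape of a hypothesis

A class is *inner* if it contains a proper prefix of a string of the history, and *outer* otherwise.

**Lemma 1.** *If $C$ is outer, the sets $Cw$, for $w\in\Sigma^*$, are distinct outer classes.*

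**Proof.** Let $a$ be a letter. The set $Ca$ lies within one class, so it is a class if it is closed under replacements. Suppose that $ca=uw$, where $c\in C$ and $u$ is paired with $v$ in the history. Since $c$ is not a proper prefix of $u$, we have $w=w'a$ and $c=uw'$. Then $vw'\in C$, so $vw\in Ca$.

The class $Ca$ is outer, because if $ca$ is a proper prefix of a string, so is $c$. Induction gives the claim for $Cw$. Finally, if $Cw=Cw'$, comparing shortest strings gives $|w|=|w'|$, and hence $w=w'$. □

The outer classes therefore form a forest in which the children of $C$ are the classes $Ca$. The *cone* of $C$ is $\{Cw\mid w\in\Sigma^*\}$, and $T(C)$ is the number of classes of the cone that meet $Y$. We will use two consequences of the lemma:

- A proper prefix of $x$ lies in an inner class or in a proper ancestor of $[x]$.
- A root of the forest contains $\lambda$, or contains $Da$ for some inner class $D$ and letter $a$.

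**Lemma 2.** *Let $[u]\ne[x]$.*

1. *If $[x]$ is outer, then $\operatorname{sc}_\rho(u,x)\le T([x])$.*
2. *Suppose that $z$ classes meet $Y$ and the merge joins each of them to another class that meets $Y$. Then the score is at least $z/2$. It is at least $z$ if those other classes are not among the $z$.*

**Proof.** Let $C=[x]$, and suppose first that $[u]$ is outside its cone. The classes form an infinite automaton in which the cone can only be entered at $C$. Delete the cone and redirect to $[u]$ the transitions that enter it. Map each remaining class to itself, and map $Cw$ to the state now reached from $[u]$ by $w$. This map commutes with the transitions and identifies $C$ with $[u]$. Hence the merge joins no two classes outside the cone, which proves the bound. If $[u]$ is inside the cone, exchange $u$ and $x$ and use $T([u])\le T(C)$.

For the second part, a new class containing $j\ge1$ of the $z$ classes contributes at least $\max(j,2)-1\ge j/2$ to the score. Under the additional hypothesis it contributes at least $j$. □

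During a run, a class that misses $\hat X$ is outer and has $T=0$. So a sound pair with positive score always describes a merge that is available after a sound history.

## 4. Samples from a smooth source

In this section $X$ is the set of strings seen in $m$ independent draws, called *examples*, from a distribution $\mu$ on $\Sigma^*$.

### 4.1. Smooth sources

Let $\bar\mu(u)=\mu(u\Sigma^*)$. We say that $\mu$ is *$\sigma$-smooth*, for $\sigma>0$, if there is a right congruence $\beta$ of finite index, its *memory*, such that for all strings $u,v,w$ and letters $a$,

$$\mu(u)\ge\sigma\bar\mu(u),\qquad\bar\mu(ua)\ge\sigma\bar\mu(u), \tag{2}$$

$$\sum_{y\,\beta\,v}\mu(yw)\le\sigma^{-|v|-1}\mu(vw). \tag{3}$$

By (2), stopping and each letter always have conditional probability at least $\sigma$. By (3), an ending that is frequent somewhere is also reasonably frequent after a short prefix.

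*Hidden Markov models.* Consider a probabilistic finite automaton in which, from every state, stopping and each letter have positive probability. This includes smoothed $n$-gram models and all deterministic probabilistic automata of full support. Let $\eta$ be its least positive parameter. Write $\mu(yw)=\sum_i\alpha_i(y)\mu_i(w)$, where $\alpha(y)$ is the forward vector and $\mu_i$ is the distribution generated from state $i$. Let $y\,\beta\,v$ if $\alpha(y)$ and $\alpha(v)$ have the same support. The nonzero entries of $\alpha(v)$ are at least $\eta^{|v|+1}$, and $\sum_y\alpha_i(y)\le1/\eta$. So the source is $\eta^2$-smooth.

*Noisy stationary processes.* Take any stationary process on $\Sigma$ and any $0<\eta<1$. Replace each letter by a uniform one with probability $\eta$, and stop before each letter with probability $\eta$, all independently. If $P(w)$ is the probability that the noisy process begins with $w$, then $\mu(w)=\eta(1-\eta)^{|w|}P(w)$. Both $P(wa)$ and $P(aw)$ are at least $(\eta/k)P(w)$, and stationarity gives $\sum_y\mu(yw)=\mu(w)/\eta$. So the source is smooth with $\sigma=\eta(1-\eta)/k$ and *trivial memory*, meaning that $\beta$ has one class. No mixing assumption is needed.

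Let $\approx$ be the intersection of $\equiv$ and $\beta$. Define $d$ as the least positive integer such that every class of $\approx$ contains a string of length at most $d$, and any two states of $\mathtt{Min}(L)$ are distinguished by a string of length at most $d$.

### 4.2. Weights

The *weight* of a set of strings is $W(C)=m\sum_{u\in C}\bar\mu(u)$. From (2) we obtain $k\le1/\sigma$ and

$$m\mu(C)\ge\sigma W(C),\qquad \sigma W(C)\le W(Ca)\le W(C),\qquad W(C\Sigma^j)\le(1-\sigma)^jW(C).$$

In particular, $W(\Sigma^*)\le m/\sigma$.

For an integer $Q\ge2$, put

$$H=Q^2,\qquad g=\lceil27\log_2Q\rceil,\qquad\theta=\sigma^{-g-2}Q^{25},\qquad h=\lceil\sigma^{-1}\ln\theta\rceil.$$

There is a constant $c_0$, depending only on $\sigma$, such that $\theta\sigma^{-h}\le Q^{c_0-1}$ for all $Q\ge2$. We take $Q=\lfloor m^{1/c_0}\rfloor$. Until Theorem 6, we assume that $Q\ge\sigma^{-d-2}$ and that $Q$ exceeds a constant depending only on $\sigma$. Then

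$$W(\{y\})\ge m\sigma^{d+h}\ge\theta\qquad\text{whenever }|y|\le d+h. \tag{4}$$

Let $\mathcal H_t$ be the set of histories with at most $t$ pairs, all of strings shorter than $H$. Its size is at most $k^{2Ht}\le\exp(tQ^3)$.

**Lemma 3.** *With probability at least $1-e^{-2Q}$, every example is shorter than $H$, and for every $\rho\in\mathcal H_{Q^{19}}$:*

1. *Every class of weight at least $Q^{24}$ meets $X$.*
2. *For every class $C$ with $1\le W(C)\le\theta$, at most $Q^{24}$ examples have a prefix in $C\Sigma^h$.*

**Proof.** The bound on lengths fails with probability at most $m(1-\sigma)^H\le(2Q)^{c_0}e^{-\sigma Q^2}$. For a fixed class, item 1 fails with probability at most $\exp(-\sigma Q^{24})$. In item 2 the expected number of examples is at most $\theta(1-\sigma)^h\le1$, so by (1) it fails with probability at most $\exp(-Q^{24}/6)$. There are at most $\exp(Q^{22})$ histories, each with at most $m/\sigma$ classes of weight at least one. A union bound completes the proof. □

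### 4.3. Small trees are never cut

Call a history *tame* if it is sound and all its inner classes have weight at least $\theta$. The empty history is tame. In a tame history, every root has weight at least $\sigma\theta$.

**Lemma 4.** *Assume the conclusions of Lemma 3. If a run has reached a tame history $\rho\in\mathcal H_{Q^{19}}$ and chooses $(u,x)$, then $\rho+(u,x)$ is tame.*

**Proof.** We first show that every proper ancestor of $[x]$ has weight at least $\theta$. Otherwise, let $F$ be the proper ancestor of weight less than $\theta$ that is closest to the root. Then $\sigma\theta\le W(F)<\theta$.

Choose a letter $b$ such that $[x]$ is not in the cone of $Fb$. The $k^g\ge Q^{27}$ classes $Fbw$ with $|w|=g$ have weight at least $\sigma^{g+2}\theta=Q^{25}$, so they meet $X$. By Lemma 2,

$$\operatorname{sc}_\rho(u,x)\le T([x])\le T(F)-Q^{27}. \tag{5}$$

Now take $v$ with $|v|\le d$ that reaches the same target state as the strings of $F$. For $|w|<h$, the string $vw$ has weight at least $\theta$ by (4). It therefore belongs to $X$, by Lemma 3 for the empty history, and its class lies outside the cone of $F$.

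Among the classes $Fw$ with $|w|\ge h$, at most $Q^{24}H=Q^{26}$ meet $Y$, since each one that does contains a prefix of an example passing through $F\Sigma^h$. By Lemma 2, the sound merge of $v$ with $F$ scores at least $T(F)-Q^{26}$. This exceeds (5), contradicting the choice of $(u,x)$.

The same argument applies to $u$. Thus $[u]$ and $[x]$ both have weight at least $\sigma\theta$. If $u\not\equiv x$, take a distinguishing string $w$ with $|w|\le d$. The classes $[uw]$ and $[xw]$ have weight at least $\sigma^{d+1}\theta\ge Q^{24}$, so they contain strings of $X$ with different labels. The merge would then be incompatible. Hence it is sound.

Finally, each new inner class contains an old inner class or a proper ancestor of $[u]$ or $[x]$, so its weight is at least $\theta$. □

### 4.4. Some merge is always large

**Lemma 5.** *With probability at least $1-e^{-2Q}$, for every tame $\rho\in\mathcal H_{Q^8}$, either $|\hat X/\rho|\le4Q^{18}$ or some sound pair has score at least $|\hat X/\rho|/Q^7$.*

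**Proof.** As in Lemma 3, we may assume that all examples are shorter than $H$. Fix $\rho$. Let $\mathcal M$ be the set of outer classes of weight at most one whose parent has weight greater than one. Each of them has weight greater than $\sigma$. Put $M=\max(|\mathcal M|,Q^{16})$.

*The number of states.* There are at most $2Q^8H\le M$ inner classes. The outer classes of weight greater than one are the internal nodes of a finite $k$-ary forest with leaves $\mathcal M$, so there are at most $M$ of them. Every other class lies in the cone of a member of $\mathcal M$. By (1), except with probability $e^{-M/3}$, at most $2M$ examples enter these cones. Then

$$|\hat X/\rho|\le2M+2MH\le4MQ^2. \tag{6}$$

This settles the case $|\mathcal M|\le Q^{16}$, so assume that $M=|\mathcal M|$.

*Leaving a class.* Choose a shortest representative $\langle y\rangle$ of the $\approx$-class of each string $y$, and let $V$ be the set of representatives. The pairs $(va,\langle va\rangle)$, with $v\in V$ and $a\in\Sigma$, are sound, and there are at most $k^{d+2}\le Q$ of them. For $C\in\mathcal M$, define

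$$D_{v,a}(C)=\{\langle va\rangle w\mid vaw\in C\}\setminus C.$$

Merging $va$ with $\langle va\rangle$ joins $C$ to the class of every string in this set. For fixed $v$ and $a$, the sets $D_{v,a}(C)$ are pairwise disjoint.

Given $x\in C$, let $x^{(j)}$ be the result of replacing $x_{\le j}$ by $\langle x_{\le j}\rangle$. Then $x^{(0)}=x$. The last string $x^{(|x|)}$ belongs to $V$, so by (4) it is not in $C$. Take the first $j$ with $x^{(j)}\notin C$, write $x=x_{\le j-1}aw$, and put $v=\langle x_{\le j-1}\rangle$. Then $x^{(j-1)}=vaw\in C$, and $x^{(j)}=\langle va\rangle w\in D_{v,a}(C)$.

Thus every $x\in C$ has the form $yw$ with $y\,\beta\,\langle va\rangle$ and $\langle va\rangle w\in D_{v,a}(C)$, for some $v$ and $a$. Summing (3) gives

$$\frac{\sigma^2}{m}\le\mu(C)\le Q\sum_{v,a}\mu(D_{v,a}(C)).$$

Consequently, a single choice of $v$ and $a$ satisfies $m\mu(D_{v,a}(C))\ge\sigma^2/Q^2$ for at least $M/Q$ classes $C\in\mathcal M$. This choice does not depend on the sample.

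*The score.* Split the examples into two halves. A set of probability at least $q/m$, with $q\le1$, is hit by a given half with probability at least $q/4$. By (1), among $j$ disjoint such sets at least $jq/8$ are hit, except with probability $e^{-jq/32}$.

Apply this to the selected classes $C$ and the first half, with $q=\sigma^2$. Then, conditionally on the first half, apply it to the second half and the sets $D_{v,a}(C)$ of the classes that were hit, with $q=\sigma^2/Q^2$. Except with probability $2\exp(-M/Q^4)$, there are at least $M\sigma^4/(64Q^3)$ classes for which $X$ meets both $C$ and $D_{v,a}(C)$. By Lemma 2 and (6), the pair $(va,\langle va\rangle)$ has score at least $M/Q^4\ge|\hat X/\rho|/Q^7$.

These events fail with probability at most $3\exp(-Q^{12})$ for each $\rho$, and there are at most $\exp(Q^{11})$ histories. □

### 4.5. Identification with probability one

**Theorem 6.** *For every $\sigma>0$ there is a constant $c$ with the following property. Let $L$ be any regular language and $\mu$ any $\sigma$-smooth source. If $m\ge2^{cd}$, then with probability at least $1-\exp(-m^{1/c})$ every run of EDSM, with either score, returns $\mathtt{Min}(L)$.*

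**Proof.** For $c$ large enough, the assumptions of Section 4.2 hold and $Q\ge m^{1/c}$. The conclusions of Lemmas 3 and 5 hold together with probability at least $1-e^{-Q}$. Assume them and consider any run. By Lemma 4, its history stays tame during the first $Q^{19}$ merges.

Suppose that the automaton has more than $4Q^{18}$ states throughout the first $Q^8$ steps. By Lemma 5, the run does not stop, and each of these merges multiplies $|Y/\rho|$ by at most $1-Q^{-7}$. This leaves $|Y/\rho|\le mHe^{-Q}<1$, which is impossible. So the automaton has at most $4Q^{18}$ states after at most $Q^8$ merges. Each later merge removes a state, and the run ends within $Q^8+4Q^{18}\le Q^{19}$ merges.

The final history is therefore sound. No sound merge remains, so it agrees with $\equiv$ on $\hat X$. By (4) and Lemma 3, the sample contains every string of length at most $d+1$. Hence every state, transition and label of $\mathtt{Min}(L)$ is present. □

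The failure probabilities are summable, so the Borel–Cantelli lemma gives the following.

**Corollary 7.** *On an infinite sequence of independent examples from a smooth source, with probability one EDSM returns $\mathtt{Min}(L)$ from some point on.*

### 4.6. The limits of the theorem

With trivial memory, $d$ depends only on the target, and the bound $2^{cd}$ is optimal up to the value of $c$.

**Proposition 8.** *Let $\mu$ be $\sigma$-smooth with trivial memory, and let $d\ge2$. There is a language $L'\ne L$ with at most $n$ states such that any algorithm given at most $(1-\sigma)^{-d}/4$ examples fails on $L$ or on $L'$ with probability at least $3/8$.*

**Proof.** If the shortest access string of some state has length $d$, change the label of that state. Otherwise, there are states $q,q'$ whose shortest distinguishing string has length $d$. In that case delete $q'$ and redirect to $q$ every arrow entering it, including the initial arrow. By induction on the length, each remaining state keeps its behaviour on strings shorter than $d$. The language changes because there are fewer states.

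In both cases $L'$ agrees with $L$ on strings shorter than $d$. With probability at least $3/4$, all the examples are that short. □

Randomness and full support alone are not enough. As in Angluin's work on stochastic examples [17], a distribution can imitate an adversary. We build the bad samples afresh for two reasons: we need both scores, and in the sample of [6, Section 5.8] the sound merge of $\lambda$ with $aaa$ also folds the added chain of $a$'s.

**Proposition 9.** *For the language of Section 1.1, there is a distribution of full support on which, with probability one, EDSM is wrong for infinitely many $m$, with either score.*

**Proof.** We first extend an arbitrary finite set $X_0$ to a sample on which every run begins with an unsound merge. Let $r$ exceed all lengths in $X_0$, and put $u=b^ra$, $v=aab^r$ and $J=|\hat X_0|+2$. Let $Z$ consist of $J$ independent uniform strings of length $j$, and put $i=\lceil\sqrt j\,\rceil$. For large $j$, the following hold together with positive probability:

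1. All strings of $Z$ are in $L$, and both letters occur as first letters.
2. No factor of length $i$ occurs twice in $Z$.
3. For every history consisting of one pair of prefixes of $u$ or $v$, and every $z\in Z$, the classes of $uz_{\le i}$ and $vz_{\le i}$ are outer.

Indeed, the probability of item 1 is bounded away from zero, and that of item 2 tends to one. For item 3 there are finitely many histories, each with finitely many inner classes, so it suffices that every class can reach an outer one. If the pair is $(y,y')$, with $y$ before $y'$ in length-lexicographic order, every string reduces to one without the prefix $y'$. Such strings lie in distinct classes, by the proof of Lemma 2, and each has infinitely many extensions of the same kind. So every class reaches infinitely many classes.

Let $X=X_0\cup uZ\cup vZ$. The pair $(u,v)$ is compatible. Its score is $T([u])=T([v])$, which is $J$ for labels and more than $j$ for states. By Lemma 2 and item 1, a pair scores less unless both its strings are prefixes of $u$ or $v$.

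Consider a sound pair of such prefixes. After merging it, the strings $uz_{\le l}$ and $vz_{\le l}$ with $z\in Z$ and $l\ge2i$ remain in distinct classes. Otherwise, by item 3 and Lemma 1, two of them in one class would end in the same $i$ letters. By item 2 they would be $uz_{\le l}$ and $vz_{\le l}$ for the same $z$ and $l$, which are inequivalent. So the pair scores at most $|X_0|$ for labels and $O(\sqrt j)$ for states. The first merge is therefore unsound.

Now choose such samples $X_1\subset X_2\subset\cdots$ with union $\Sigma^*$. Let $\mu$ be a mixture of the uniform distributions on them, with positive coefficients $\alpha_i$ and $\alpha_1\ge1/2$. Inductively, choose $m_i>m_{i-1}$ so that $m_i$ examples cover $X_i$ with probability at least $1-2^{-i}$, and require $\sum_{l>i}\alpha_l\le2^{-i}/m_i$. By Borel–Cantelli, the first $m_i$ examples form exactly $X_i$ for all large $i$. □

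## 5. Sparse uniform samples

EDSM was designed for samples in which short strings are almost never labelled. Let $U$ be the set of the $N$ strings of length at most $\ell$, where $\ell\ge1$, and put each of them in $X$ independently with probability $p$. The *error* of an automaton is the fraction of $U$ that it labels wrongly or leaves unlabelled. Fix $\varepsilon,\gamma\in(0,1)$.

The target is *$\gamma$-separated* if, for every $j\le\ell$, any two states of $\mathtt{Min}(L)$ are distinguished by at least $\lfloor\gamma k^j\rfloor$ strings of length $j$.

In this section, implied constants depend only on $k$, and $K$ is a sufficiently large constant depending only on $k$. Note that $\ln N=\Theta(\ell)$. In Lemmas 10–12 we assume that

$$pN\ge Kn\ell^5/\varepsilon^2. \tag{7}$$

### 5.1. When the work is done

Let $s=24k\ell/p$. A class is *small* if it has at most $s$ strings in $U$. A history is *coarse* if its small classes contain at most $\varepsilon N/2$ strings of $U$.

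**Lemma 10.** *For a fixed coarse history, except with probability $Ne^{-\varepsilon pN/4}$, at most $\varepsilon N$ strings of $U$ lie in classes that miss $X$.*

**Proof.** Otherwise, some family of at most $\varepsilon N/(2s)+1$ classes that are not small contains at least $\varepsilon N/2$ strings of $U$ and misses $X$. There are at most $N^{\varepsilon N/(2s)+1}\le Ne^{\varepsilon pN/4}$ such families. Each misses $X$ with probability at most $e^{-\varepsilon pN/2}$. □

Merges never change a label already assigned. It is therefore enough to show that the run stays sound until it becomes coarse.

### 5.2. Large merges

**Lemma 11.** *Fix a sound history that is not coarse. Except with probability $\exp(-\Omega(\varepsilon p^2N/\ell^2))$, some sound pair has score $\Omega(\varepsilon p^2N/(n\ell^2))$, with either score.*

**Proof.** Use the length-lexicographic order. Let $V$ be the set of least access strings of the $n$ states, and let $G=V\cup V\Sigma$. For $u\in G\setminus V$, let $u^-$ be the greatest string of $G$ that precedes $u$ and is equivalent to it. The map $u\mapsto u^-$ is injective, and gives at most $kn$ sound pairs.

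Let $C$ be a small class that meets $U$ and misses $V$. Write its least string as $uw$ with $u\in G\setminus V$, and put $y_C=u^-w$. Since $y_C$ precedes $uw$, it lies in $U\setminus C$.

By (7), these classes contain at least $\varepsilon N/2-ns\ge\varepsilon N/4$ strings of $U$. A given string equals $y_C$ for at most $\ell+1$ of them. We can therefore keep a family with distinct $y_C$ that contains $\Omega(\varepsilon N/\ell)$ strings of $U$.

Write $X=X'\cup X''$, where $X'$ and $X''$ are independent samples of equal density, at least $p/2$. The events "$C$ meets $X'$ and $y_C\in X''$" are independent. Since $ps=O(\ell)$, each has probability $\Omega(p^2|C\cap U|/\ell)$. By (1), $\Omega(\varepsilon p^2N/\ell^2)$ of them occur, except with the stated probability. A fraction $1/(kn)$ of these share the pair $(u,u^-)$, and Lemma 2 applies. □

The state score does better by a factor of about $1/p$. To show this, we cut each string where its class is about to disappear from $\hat X$, and exchange prefixes of equal length.

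**Lemma 12.** *There is $z=\Omega(\varepsilon^3pN/(n\ell^8))$ such that, for a fixed sound history that is not coarse, some sound pair has state score at least $z/4$, except with probability $e^{-z}$.*

**Proof.** Choose $j\le\ell$ such that the set $S$ of strings of length $j$ in small classes has size at least $\varepsilon N/(2(\ell+1))$. By (7), $k^j\ge|S|>s$.

*Marks.* For a string $y$ of length $i\le j$, let $E(y)=([y]\cap\Sigma^i)\Sigma^{j-i}$. For $x\in\Sigma^j$, let $e(x)$ be the least $i$ with $|E(x_{\le i})|\le s$. The *mark* of $x$ is the pair $(e(x),[x_{\le e(x)}])$. If there is no such $i$, both $e(x)$ and the mark are $\infty$. The strings of $S$ have finite marks, and at most $s$ strings share a finite mark.

Call a class *solid* if it is $[y]$ for some $y$ with $|E(y)|>s/k$. Since $|E(ya)|\ge|E(y)|/k$, the class $[x_{\le i}]$ is solid whenever $i\le\min(e(x),j)$.

*Blocks.* Let $B_i(x)$ be the set of strings obtained from $x$ by replacing $x_{\le i}$ with a $\equiv$-equivalent string of the same length. For each $i$, these blocks partition $\Sigma^j$. Put $P=\lceil16(\ell+1)^2/\varepsilon\rceil$, and discard $x\in S$ in either of two cases:

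1. For some $i$, less than a fraction $2/P$ of the strings $x'\in B_i(x)$ have $e(x')\ge e(x)$.
2. At least a fraction $1/P$ of $B_{e(x)}(x)$ has the mark of $x$.

The first case removes less than a fraction $2/P$ of each block, as we see by considering the removed string with the least $e$. In total it removes at most $2(\ell+1)N/P\le|S|/4$ strings.

Having the mark $(i,C)$ depends only on the first $i$ letters. So the second case concerns at most $P$ marks for each $i$ and each target state. It removes at most $(\ell+1)nPs\le|S|/4$ strings, by (7).

*Choosing the pair.* Call $x'$ a *rival* of $x$ if it has a different mark and $e(x')\ge e(x)$. For a remaining $x$, rivals form at least a fraction $1/P$ of $B_{e(x)}(x)$, and there are none in $B_0(x)=\{x\}$. Let $i$ be the first index at which their fraction reaches $1/P$. Then $1\le i\le e(x)$. Since the first case does not apply, at least a fraction $1/P$ of $B_{i-1}(x)$ has the mark of $x$.

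At least $|S|/(2\ell nk)$ remaining strings share the index $i$, the target state $q$ reached after $i-1$ letters, and the $i$th letter $a$. Choose $u$ uniformly among the strings of length $i-1$ that reach $q$. Independently, choose $v$ uniformly among the strings of length $i$ that reach the $a$-successor of $q$.

For each of these strings $x=x_{\le i}w$, the strings $uaw$ and $vw$ are independent and uniform in $B_{i-1}(x)$ and $B_i(x)$. So we can fix $u$ and $v$ such that, for at least $|S|/(2\ell nkP^2)$ strings $x$, the string $uaw$ has the mark of $x$ and $vw$ is a rival.

For such an $x$, the sound pair $(ua,v)$ joins the classes of the prefixes of length $e(x)$ of $uaw$ and $vw$. Both classes are solid. They are different, since otherwise $vw$ would have the mark of $x$. The first is the class in the mark of $x$, and a class arises in this way from at most $s(\ell+1)$ strings. Hence the merge joins at least

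$$z=\left\lceil\frac{\varepsilon N}{4\ell(\ell+1)^2nkP^2s}\right\rceil=\Omega\!\left(\frac{\varepsilon^3pN}{n\ell^8}\right)$$

solid classes to other solid classes.

*The score.* So far nothing depends on the sample. Take $z$ of these classes and a partner for each. If $f$ of these at most $2z$ classes miss $\hat X$, the score is at least $z/2-f$.

If $[y]$ misses $\hat X$, then $E(y)$ misses $X$. Each string belongs to at most $\ell+1$ of the sets $E(y)$ that witness the solidity of distinct classes. Therefore

$$\Pr(f\ge z/4)\le2^{2z}\exp\!\left(-\frac{pzs}{4k(\ell+1)}\right)\le e^{-z}.\qquad\square$$

### 5.3. Approximate learning

**Theorem 13.** *Let the target be $\gamma$-separated. With probability $1-O(1/N)$, every run of EDSM returns an automaton with error at most $\varepsilon$, in each of these cases:*

*(a) Either score is used and $p^4N\ge Kn\ell^6/(\gamma\varepsilon^2)$.*

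*(b) The state score is used and $p^2N\ge Kn^2\ell^{20}/(\gamma\varepsilon^6)$.*

**Proof.** Both hypotheses imply (7). Let $\tau$ be the score guaranteed by Lemma 11 in case (a), and by Lemma 12 in case (b). Except with probability $O(1/N)$, we have $|Y|\le2pN(\ell+1)$. A run then makes fewer than $t=\lceil2pN(\ell+1)/\tau\rceil$ merges of score at least $\tau$. There are $\exp(O(t\ell))$ histories with at most $t$ pairs from $U$.

In each case we will define *safe* classes, so that safety passes to supersets and to ancestors. We will show that, with probability $1-O(1/N)$, every sound history with at most $t$ pairs from $U$ satisfies the following:

1. If it is not coarse, some sound pair has score at least $\tau$.
2. If it is coarse, at most $\varepsilon N$ strings of $U$ lie in classes that miss $X$.
3. Every outer class with $T(C)\ge\tau$ is safe.
4. Merging two safe classes with different target states is incompatible.

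These properties suffice. Suppose the current history is sound, is not coarse, and has only safe inner classes. By item 1 the next merge scores at least $\tau$. By Lemma 2 and item 3 both its classes are safe, so by item 4 it is sound. Each new inner class contains an old inner class or an ancestor of a safe class, so it is safe. The run thus reaches a sound coarse history within $t$ merges. By item 2, all but $\varepsilon N$ strings of $U$ then have the correct label, and they keep it.

*Case (a).* Here $t\ell=O(n\ell^4/(\varepsilon p))$. The failure probabilities in Lemmas 10 and 11 are $\exp(-\Omega(Kt\ell))$, so a union bound gives items 1 and 2.

Let $h$ be the least integer with $\lfloor\gamma k^h\rfloor p^2\ge3\ln N$. Then $k^h=O(\ell/(\gamma p^2))$, and the hypothesis gives $k^h\le\tau$ and $h\le\ell$. Call a class safe if it contains a string of length at most $\ell-h$. Any other outer class has $T(C)<k^h$, which proves item 3.

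For inequivalent $u,v$ of length at most $\ell-h$, the sets $\{uw,vw\}$ with $|w|=h$ are disjoint. Except with probability $N^{-3}$, one of them has different labels and lies in $X$. A union bound over $u$ and $v$ proves item 4.

*Case (b).* Here $t\ell=O(n\ell^{10}/\varepsilon^3)$. The probability $\pi_j(C)$ that $Cw$ meets $X$ is the same for all $w$ of length $j$. Let

$$R(C)=\max_jk^j\pi_j(C),\qquad R_0=\frac{\tau}{4(\ell+1)^2},$$

and call $C$ safe if $R(C)\ge R_0$. Safety passes to supersets, and it passes to ancestors because $\pi_{j+1}(C)=\pi_j(Ca)$.

Let $C$ be outer and not safe. The number of classes of its cone that meet $X$ is a sum of independent indicators with mean at most $(\ell+1)R_0$, and $T(C)$ is at most $\ell+1$ times this number. By (1), $T(C)<\tau$ except with probability $e^{-R_0/3}$.

Let $C$ and $D$ be safe classes with different target states. Name them so that a shortest string $u$ of $C\cup D$ lies in $D$, and take $j$ attaining $R(C)$. Since $\pi_j(C)>0$, we have $uw\in U$ for $|w|=j$. Since $\gamma k^j\ge\gamma R_0\ge1$, at least $\gamma k^j/2$ of these $w$ distinguish the two states. The events "$Cw$ meets $X$ and $uw\in X$" are independent, and each has probability $p\pi_j(C)$. So the merge is incompatible except with probability $\exp(-\gamma pR_0/2)$.

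By hypothesis,

$$\gamma pR_0=\Omega\!\left(\frac{\gamma\varepsilon^3p^2N}{n\ell^{10}}\right)=\Omega(Kt\ell).$$

Hence these two failure probabilities, and those of Lemmas 10 and 12, are $\exp(-\Omega(Kt\ell))$. A union bound over the histories and the at most $N^2$ pairs of classes that meet $U$ proves all four items. □

### 5.4. The case of random automata

In a *random DFA* with $n$ states, the transitions and the labels are independent and uniform. Two distinct states are *twins* if they have the same successor on every letter.

**Lemma 14.** *Let $\ell\le n^{1/8}$. There is $\gamma=\Omega(1/\log n)$ such that, with probability $1-o(1)$, any two distinct states that are not twins are distinguished by at least $\lfloor\gamma k^j\rfloor$ strings of length $j$, for every $j\le\ell$.*

**Proof.** Let $r=k^{j_0}$ be the least power of $k$ with $r\ge k(6\log_2n+4)$, and let $\gamma=1/(2r)$. There is nothing to prove for $j<j_0$. Fix $j\ge j_0$ and states $q\ne q'$.

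Extend each string of length $j_0$ uniformly at random to length $j$, obtaining a set $Z$ of $r$ strings. If fewer than $\gamma k^j$ strings distinguish $q$ and $q'$, they agree on $Z$ with probability at least $1/2$. It therefore suffices to bound, for fixed $Z$, the probability that they are not twins and agree on $Z$.

Reveal the transitions followed from $q$ and $q'$ by the prefixes of $Z$, in order of length. A newly revealed transition is a *collision* if it leads to a state already seen. Three or more collisions occur with probability $O((r\ell)^6/n^3)$. Suppose there are at most two, and let $c_i$ of them occur at length $i$.

Let $n_i$ count the states first seen at length $i$ that are one of two different states reached from $q$ and $q'$ by the same prefix of that length. Then $n_0=2$. A transition that continues such a prefix from such a state yields another one, unless it is a collision or a collision at that length has the same destination. Hence

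$$n_i\ge kn_{i-1}-2c_i\quad(i\le j_0),\qquad n_i\ge n_{i-1}-2c_i\quad(i>j_0).$$

If $c_1\le1$, this gives $n_{j_0}\ge r(2-2/k-2/k^2)\ge r/k$. If $c_1=2$, take a letter on which $q$ and $q'$ have different successors. Either one of these is new, or both transitions are collisions and any other letter gives two new states. So $n_1\ge1$, and again $n_{j_0}\ge r/k$.

Thus $n_j\ge r/k-4\ge6\log_2n$. Agreement on $Z$ requires each of these states to have the same label as a specified different state, which has probability at most $2^{-n_j/2}\le n^{-3}$. Summing over $q$, $q'$ and $j$ gives $O(r^6\ell^7/n)=o(1)$. □

Twins with equal labels are equivalent. Twins with different labels occur with probability at most $n^{2-k}/4$, which tends to zero for $k\ge3$ and is $1/4$ for $k=2$.

**Corollary 15.** *Let the target be a random DFA with $n$ states. With probability $1-o(1)$:*

1. *From a $\sigma$-smooth source with trivial memory, EDSM identifies the target exactly from $n^{O(1)}$ examples, where the exponent depends only on $\sigma$.*
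2. *If $N=\Theta(n^2)$ and $\varepsilon$ is fixed, then either the target has twins with different labels, or EDSM reaches error at most $\varepsilon$ from a uniform sample of expected size $O((n\log n)^{7/4}/\sqrt\varepsilon)$.*

*Both statements hold with either score.*

**Proof.** With probability $1-o(1)$, every reachable state has an access string of length $O(\log n)$ [18, Theorem 1.1]. Lemma 14 gives short distinguishing strings for states that are not twins, and $\lambda$ distinguishes inequivalent twins. So $d=O(\log n)$, and Theorem 6 gives the first statement. The second follows from Lemma 14 and Theorem 13(a). □

The second statement is in the Abbadingo regime, except that the competition also conditioned its targets on their depth [4]. It shows that a vanishing fraction of the strings, about $n^{-1/4}$, is enough.

Finally, the factor $\sqrt N$ in the sample size of Theorem 13(b) cannot be replaced by a smaller power of $N$, whatever the polynomial in the other parameters.

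**Proposition 16.** *For every large $\ell$ there is an $\Omega(1/\log\ell)$-separated target with at most $\ell^8$ states such that, if $\ell^3\le pN=o(\sqrt N)$, then with probability $1-o(1)$ every run with the state score has error $\Omega(1/\ell^2)$.*

**Proof.** Let $j$ be least with $k^j\ge K\ell$. In a random DFA with $\ell^8$ states, the strings of length at most $j+1$ reach distinct states with probability $1-o(1)$. In that case, no two strings of length at most $j$ reach twins. By Lemma 14, we can fix a separated target in which any two such strings are distinguished by $\Omega(N/\ell^2)$ strings of length $\ell-j$.

For two letters $a,b$, the pair $(a,b)$ generates the classes $\{aw,bw\}$ and singletons. It is compatible with probability at least $1-p^2N$. Choose a length for $w$ at which $aw$ has between $1$ and $k+1$ expected extensions in $X$. There are $\Omega(pN)$ such $w$, and the events $aw,bw\in\hat X$ are independent and have probability $\Omega(1)$. So the pair scores $\Omega(pN)$ with probability $1-o(1)$.

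By (1), with probability $1-o(1)$ every string longer than $j$ has $T\le2(\ell+1)pN/k^{j+1}=O(pN/K)$. By Lemma 2, the first merge then joins two strings $u,v$ of length at most $j$. For every distinguishing $w$ of length $\ell-j$, the output is wrong on $uw$ or on $vw$. □

## 6. Conclusions

EDSM has no characteristic samples, but it identifies every DFA with probability one from smooth sources, and it learns separated automata from sparse uniform samples. The proofs use the greedy rule itself. A large correct merge is available until the work is nearly done, so the run is too short to exploit the accidents of the sample.

Several questions remain. We have not optimized the constants, and the bounds are asymptotic. For the label score, we do not know whether the exponent $3/4$ can be lowered to $1/2$. We also do not know whether condition (2) alone implies identification, or whether the exception for twins in Corollary 15 can be removed.
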